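# The greatest convex merit functions for monotone affine conic complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Luo–Tseng class of merit functions, which Chen (Math Meth Oper Res 64:495–519, 2006) extended to the second-order cone complementarity problem, has members that are convex whenever the problem is affine and monotone. We ask how strong a merit function with this property can be. We consider, over any proper cone, all such merit functions of the form $\Psi(F(\zeta),G(\zeta))$, where $\Psi$ is finite and independent of the data. Up to constant factors on bounded sets, there is a greatest $\Psi$, namely the infeasibility plus the positive part of the gap. There is also a greatest $\Psi$ with locally Lipschitz gradient, and it is a new explicit function of cubic growth. No such $\Psi$ has a globally Lipschitz gradient, and none yields convexity on a larger class of matrices closed under positive scaling. For strongly monotone problems with locally Lipschitz Jacobians on symmetric cones, we determine the best order of growth at the solution that a $\Psi$ with locally Lipschitz gradient can give. It is 2, 3 or 4, according to the position of the solution.

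**Keywords** Convexity · Error bound · Level set · Merit function · Second-order cone · Symmetric cone

**AMS subject classifications** 26B25 · 90C33

## 1 Introduction

Let $\mathcal K\subset\mathbb R^n$ be a proper cone (closed, convex, pointed and with nonempty interior) and let $\mathcal K^*$ be its dual. Given continuously differentiable $F,G:\mathbb R^n\to\mathbb R^n$, the conic complementarity problem asks for $\zeta\in\mathbb R^n$ such that

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K^*,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

The nonnegative orthant gives the nonlinear complementarity problem (NCP). A product of cones $\mathcal K^m=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}\mid \|x_2\|\le x_1\}$ gives the second-order cone complementarity problem (SOCCP).

One way to solve (1) is to choose a function $\Psi:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ whose zero set is

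$$\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K^*\mid\langle x,y\rangle=0\},$$

and to minimize the *merit function*

$$f(\zeta):=\Psi(F(\zeta),G(\zeta)). \tag{2}$$

We call such a $\Psi$ a *complementarity function*. Following Luo and Tseng (1997) and Tseng (1998), Chen (2006) studied two classes of them for the SOCCP:

$$\Psi_{\rm LT}(x,y)=\psi_0(\langle x,y\rangle)+\psi(x,y),\qquad \widehat\Psi_{\rm LT}(x,y)=\tfrac12\|(x\circ y)_+\|^2+\psi(x,y). \tag{3}$$

Here $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$ is the Jordan product, $(\cdot)_+$ is the projection onto the cone, and $\psi_0$ vanishes on $(-\infty,0]$ and increases on $[0,\infty)$. His two examples of $\psi$ are

$$\psi_1=\tfrac12d^2,\qquad \psi_2=\tfrac12\big\|\big((x^2+y^2)^{1/2}-x-y\big)_+\big\|^2,$$

where $d(x,y)$ is the distance from $(x,y)$ to $\mathcal K\times\mathcal K^*$.

For jointly strongly monotone problems with solution $\zeta^*$, the error bounds of Chen (2006) rest on the estimate

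$$c\,\|\zeta-\zeta^*\|^2\le r(F(\zeta),G(\zeta)),\qquad r(x,y):=\max\{0,\langle x,y\rangle\}+d(x,y), \tag{4}$$

with $c>0$. For $\psi_0(t)=\frac12\max\{0,t\}^2$ and $\psi=\psi_1$, this gives growth of $f$ of order four at $\zeta^*$. The implicit Lagrangian has growth of order two (Facchinei and Pang 2003, Sect. 10.3). On the other hand, this member of the first class has an advantage that goes back to Luo and Tseng: $f$ is convex whenever $F,G$ are affine and jointly monotone. We call a complementarity function with this property *convexifying*.

Is the weak error bound a defect of the construction (3), or is it the price of convexity? Could the Jordan product, or any other formula, give a better convexifying function? In this paper we answer these questions by finding the greatest convexifying functions, which therefore give the best error bounds. Write $LC^1$ for the functions with locally Lipschitz gradient. Our main results are as follows.

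1. On each bounded set, every convexifying function is at most a constant multiple of $r$. Every convexifying $LC^1$ function is at most a constant multiple of one explicit convexifying $LC^1$ function $\Psi_*$, which is comparable to
$$d^2+d^3+\frac{\max\{0,\langle x,y\rangle\}^2}{\|(x,y)\|}$$
(Propositions 4.1 and 4.2).
2. On symmetric cones, for jointly strongly monotone problems with locally Lipschitz Jacobians, the best order of growth given by a convexifying $LC^1$ function is 2, 3 or 4 (Proposition 5.1). On $\mathcal K^n$ with $n\ge3$, it is 4 whenever $F(\zeta^*)$ and $G(\zeta^*)$ are both nonzero, although such a solution is strictly complementary.
3. The Lipschitz constant of the gradient of a convexifying $LC^1$ function grows at least linearly with the radius, and $\Psi_*$ attains this rate. Moreover, convexity cannot be extended to all positive multiples of any nonmonotone matrix (Propositions 3.1, 3.3 and 4.1).

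We also show that the stationary points of the merit function induced by $\Psi_*$ are solutions under a column monotonicity condition, and that the level set property proved by Chen holds for every convexifying function.

Earlier work concerns either particular residuals or convexity in $(x,y)$. Mangasarian and Shiau (1986) used a residual of the form $r$ for monotone linear complementarity problems and showed that a square root is needed in its error bound. Mangasarian (1990) removed the square root for nondegenerate problems. Square-root bounds in terms of gap and infeasibility for conic programs appear in Sturm (2000) and Ding and Udell (2020). These results leave open whether another convexifying function does better. Miri and Effati (2015) and Huang et al. (2017) showed that complementarity functions cannot be both differentiable and convex in $(x,y)$. Our requirement is weaker, being convexity in certain directions only. Splitting a point along admissible directions, our main device, is borrowed from the theory of rank-one convexity (see Dacorogna 2008).

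Throughout, $z=(x,y)$, and $B_R$ is the closed ball of radius $R$ about the origin of $\mathbb R^{2n}$. We put

$$Q(z):=\langle x,y\rangle,\qquad Q_+:=\max\{0,Q\},\qquad [z,z']:=\langle x,y'\rangle+\langle x',y\rangle,$$

so that $Q(z+z')=Q(z)+[z,z']+Q(z')$. The quotient $Q_+(z)^2/\|z\|$ is read as $0$ at $z=0$. The transposed Jacobian of $F$ is $\nabla F$. Positive (semi)definite matrices need not be symmetric.

## 2 Preliminaries

In this section we restate the convexifying property and collect the known facts that we need. The mappings $F,G$ are *jointly monotone* if

$$\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge\rho\|\zeta-\xi\|^2\qquad\forall\zeta,\xi$$

holds with $\rho=0$, and *jointly strongly monotone* if it holds with some $\rho>0$.

Let $z_+=(x_+,y_+)$ be the projection of $z$ onto $\mathcal K\times\mathcal K^*$, and let $z_-=(x_-,y_-):=z-z_+$. By Moreau's decomposition,

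$$x_-\in-\mathcal K^*,\qquad y_-\in-\mathcal K,\qquad \langle z_+,z_-\rangle=0,\qquad d(z)=\|z_-\|. \tag{5}$$

The function $d$ is convex, the map $z\mapsto z_-$ is nonexpansive, and $\nabla d^2(z)=2z_-$.

**Lemma 2.1** *For a complementarity function $\Psi$, the following are equivalent.*

(a) *$\Psi$ is convexifying.*

(b) *$\zeta\mapsto\Psi(M\zeta+q,\zeta)$ is convex for all symmetric positive definite $M$ and all $q$.*

(c) *$\Psi$ is convex on every line whose direction $h$ satisfies $Q(h)\ge0$.*

*In this case $\Psi$ is locally Lipschitz.*

*Proof* The implications (c)⇒(a)⇒(b) are immediate. Assume (b), and let $h=(u,v)$ satisfy $Q(h)>0$. The matrix

$$M=I-\frac{vv^{\rm T}}{\|v\|^2}+\frac{uu^{\rm T}}{\langle u,v\rangle}$$

is symmetric positive definite and $Mv=u$. Hence $\Psi$ is convex on all lines with direction $h$.

The open set $\{Q>0\}$ contains a basis of $\mathbb R^{2n}$. A finite function that is convex in each coordinate separately is locally Lipschitz (Dacorogna 2008, Theorem 2.31), so $\Psi$ is locally Lipschitz. Since $\{Q\ge0\}$ is the closure of $\{Q>0\}$, (c) follows by continuity. □

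**Lemma 2.2** *If $\Psi$ is convexifying and $Q(z)\le0$, then*

$$\Psi(z)\le\tfrac14\Psi(4x_-,0)+\tfrac14\Psi(0,4y_-).$$

*Proof* The point $z$ is the midpoint of $(2x,0)$ and $(0,2y)$, and $Q(x,-y)\ge0$. Next, $(2x,0)$ is the midpoint of $(4x_+,0)\in\mathcal C$ and $(4x_-,0)$, and similarly for $(0,2y)$. Apply Lemma 2.1(c) to these three segments. □

**Lemma 2.3** (Facchinei and Pang 2003, Theorem 2.3.3) *Let $\mathcal D$ be a closed convex cone, let $M$ be positive definite and let $q\in\mathbb R^n$. Then there is $u\in\mathcal D$ with $Mu+q\in\mathcal D^*$ and $\langle u,Mu+q\rangle=0$.*

The next facts are used only in Proposition 5.1; see Faraut and Korányi (1994, Chaps. III and IV) and Gowda et al. (2004, Proposition 6). Symmetric cones include the orthant, the semidefinite cone and all products of second-order cones.

**Property 2.1** *Let $\mathcal K=\mathcal K^*$ be a symmetric cone, that is, the cone of squares of a Euclidean Jordan algebra $(\mathbb R^n,\circ)$ with unit $e$. Put $L_xy:=x\circ y$.*

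(a) *For every $k$, the operator $P(k):=2L_k^2-L_{k\circ k}$ maps $\mathcal K$ into $\mathcal K$.*

(b) *If $(x^*,y^*)\in\mathcal C$, then $x^*$ and $y^*$ have a common Jordan frame. Let $e_1$, $e_2$, $e_0$ be the sums of the frame elements on which, respectively, $x^*$ is positive, $y^*$ is positive, and both vanish. The corresponding Peirce decomposition $\mathbb R^n=\bigoplus_{0\le i\le j\le2}V_{ij}$ is orthogonal, $x^*\in V_{11}$, $y^*\in V_{22}$, and*

$$\operatorname{range}L_{x^*}=V_{11}\oplus V_{12}\oplus V_{01},\qquad \operatorname{range}L_{y^*}=V_{22}\oplus V_{12}\oplus V_{02}.$$

*The cone $\mathcal K_0:=\mathcal K\cap V_{00}$ contains $e_0$ and is self-dual in $V_{00}$.*

(c) *If $e_0=0$ and $V_{12}=\{0\}$, then $V_{11}$ and $V_{22}$ are ideals. Hence, in each irreducible factor of $\mathcal K$, the component of $x^*$ or of $y^*$ is an interior point.*

## 3 Restrictions imposed by convexity

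In this section we bound all convexifying functions from above. The idea is that a nearly feasible point with a small gap lies on an admissible segment whose ends are close to $\mathcal K\times\{0\}$ and $\{0\}\times\mathcal K^*$. These ends can be much closer to $\mathcal C$ than the point itself.

**Lemma 3.1** *Let $z\ne0$ and $0<\theta\le\frac12$, and put $\varepsilon:=2d(z)+2Q_+(z)/\|z\|$. There are $z^0,z^1$, of norm at most $2\|z\|/\theta$, such that*

$$z=\theta z^1+(1-\theta)z^0,\qquad Q(z^1-z^0)=0,$$

$$\operatorname{dist}(z^1,\mathcal C)\le d(z)+\varepsilon,\qquad \operatorname{dist}(z^0,\mathcal C)\le d(z)+\frac{\theta\varepsilon}{1-\theta}.$$

*Proof* Write $d=d(z)$. If $z_+=0$, take $z^0=z^1=z$. Otherwise, by the symmetry between $(x,\mathcal K)$ and $(y,\mathcal K^*)$, we may assume $\|x_+\|\ge\|y_+\|$. Let $\eta:=Q(z_+)x_+/\|x_+\|^2$ be the orthogonal projection of $y_+$ onto the line through $x_+$. Define

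$$z^1:=z_-+\Big(\frac{x_+}{\theta},\ \eta\Big),\qquad z^0:=z_-+\Big(0,\ \frac{y_+-\theta\eta}{1-\theta}\Big).$$

Then $z=\theta z^1+(1-\theta)z^0$, and the two components of

$$z^1-z^0=\Big(\frac{x_+}{\theta},\ \frac{\eta-y_+}{1-\theta}\Big)$$

are orthogonal. Both $\eta$ and $y_+-\theta\eta$ have norm at most $\|y_+\|$. Therefore $\|z^i\|\le d+\|z_+\|/\theta\le2\|z\|/\theta$.

The points $(x_+/\theta,0)$ and $(0,y_+/(1-\theta))$ lie in $\mathcal C$, so it remains to prove $\|\eta\|\le\varepsilon$. If $d\ge\|z_+\|$, then $\|\eta\|\le\|y_+\|\le d$. If $d<\|z_+\|$, then $\|x_+\|\ge\|z_+\|/\sqrt2\ge\|z\|/2$. Also $Q(z_-)\ge0$ by (5), and so

$$0\le Q(z_+)=Q(z)-[z_+,z_-]-Q(z_-)\le Q_+(z)+\|z_+\|d.$$

Dividing by $\|x_+\|$ gives $\|\eta\|\le2Q_+(z)/\|z\|+\sqrt2\,d\le\varepsilon$. □

For $\Psi\in LC^1$, let $L(R)$ denote the least Lipschitz constant of $\nabla\Psi$ on $B_R$.

**Proposition 3.1** *Let $\Psi$ be convexifying and let $R>0$.*

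(a) *If $\Lambda$ is a Lipschitz constant of $\Psi$ on $B_{4R}$, then*

$$\Psi(z)\le\Lambda\Big(3d(z)+\frac{2Q_+(z)}{R}\Big)\qquad\forall z\in B_R.$$

(b) *If $\Psi\in LC^1$, then*

$$\Psi(z)\le9L(4R)\Big(d(z)^2+\frac{Q_+(z)^2}{R\|z\|}\Big)\qquad\forall z\in B_R. \tag{6}$$

(c) *If $\Psi\in LC^1$, then $\liminf_{R\to\infty}L(R)/R>0$. In particular, $\nabla\Psi$ is not globally Lipschitz.*

(d) *If $\Psi\in LC^1$ and $L(R)=O(1+R)$, then $\Psi=O(d^2+d^3+Q_+^2/\|z\|)$ on all of $\mathbb R^{2n}$.*

*Proof* Let $0\neq z\in B_R$ and apply Lemma 3.1 with $\theta=\|z\|/(2R)$. Then $z^0,z^1\in B_{4R}$, and Lemma 2.1(c) gives

$$\Psi(z)\le\theta\Psi(z^1)+(1-\theta)\Psi(z^0). \tag{7}$$

Since $\mathcal C$ is a closed cone, the points of $\mathcal C$ nearest to $z^i$ also lie in $B_{4R}$.

(a) We have $\Psi(z^i)\le\Lambda\operatorname{dist}(z^i,\mathcal C)$, so (7) gives $\Psi(z)\le\Lambda(d+2\theta\varepsilon)$. Since $2\theta=\|z\|/R\le1$, we have $2\theta\varepsilon\le2d+2Q_+/R$.

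(b) Both $\Psi$ and $\nabla\Psi$ vanish on $\mathcal C$. Hence $\Psi(z^i)\le\frac12L(4R)\operatorname{dist}(z^i,\mathcal C)^2$. Using $(a+b)^2\le2a^2+2b^2$ in (7), we obtain

$$\Psi(z)\le L(4R)\Big(d^2+\frac{\theta}{1-\theta}\varepsilon^2\Big)\le L(4R)\Big(d^2+\frac{\|z\|}{R}\varepsilon^2\Big).$$

Now (6) follows from $\varepsilon^2\le8d^2+8Q_+^2/\|z\|^2$.

(c) Fix $z$ in the interior of $\mathcal K\times\mathcal K^*$. Then $d(z)=0$ and $\Psi(z)>0$. Thus (6) bounds $L(4R)/R$ below by a positive constant for all $R\ge\|z\|$.

(d) For $\|z\|\le1$, use (6). If $Q(z)\le0$, then Lemma 2.2 and the bound $\Psi(w)\le\frac12L(\|w\|)\|w\|^2$ give

$$\Psi(z)=O\big(d(z)^2+d(z)^3\big). \tag{8}$$

Now let $\|z\|\ge1$ and $Q(z)>0$, and assume by symmetry that $\|x\|\ge\|y\|$. Put $\eta:=Q(z)x/\|x\|^2$, $z':=(x,y-\eta)$ and $z'':=(x,y-2\eta)$. Then $Q(z')=0$ and $\|z''\|=\|z\|$. Consequently

$$\Psi(z)\le\Psi(z)+\Psi(z'')\le2\Psi(z')+L(\|z\|)\|\eta\|^2.$$

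Apply (8) to $z'$, using $d(z')\le d(z)+\|\eta\|$ and $\|\eta\|\le\|z\|$. This gives $\Psi(z)=O(d^2+d^3+\|z\|\|\eta\|^2)$. Finally, $\|z\|\|\eta\|^2\le2Q(z)^2/\|z\|$. □

We next apply the same splitting to the functions in (3). On the orthant, $\psi_2$ is convex. On a second-order cone, neither $\psi_2$ nor the Jordan product term can be made convexifying by adding a nonnegative differentiable function.

**Proposition 3.2** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$. No differentiable convexifying function is bounded below on $B_2$ by a positive multiple of $\|(x\circ y)_+\|^2$ or of $\psi_2$.*

*Proof* Let $\Psi$ be differentiable and convexifying. For small $t>0$, take

$$x=(1,1,0,\dots,0),\qquad y=(1,-\cos t,\sin t,0,\dots,0),\qquad \eta=\tfrac12(1-\cos t)\,x.$$

Then $(x,y)\in B_2$ and $\langle x,y-\eta\rangle=0$. Lemma 2.1(c) gives

$$2\Psi(x,y)\le\Psi(2x,\eta)+\Psi(0,2y-\eta).$$

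The first term on the right is $o(\|\eta\|)$, because $\Psi$ and $\nabla\Psi$ vanish at $(2x,0)$. The function $\Psi(0,\cdot)$ is convex and differentiable, hence continuously differentiable. It vanishes on $\mathcal K^n$ together with its gradient, so the second term is also $o(\|\eta\|)$. Thus $\Psi(x,y)=o(t^2)$.

On the other hand, the spectral values of $w=(w_1,w_2)$ are $w_1\pm\|w_2\|$, and $\|w_+\|^2\ge\lambda^2/2$ for each positive spectral value $\lambda$. The larger spectral value of $x\circ y$ is at least $\sin t$. Since $x^2=2x$ and $y^2=2y$, the vector $(x^2+y^2)^{1/2}-x-y$ has the spectral value $\sqrt{2\mu}-\mu$, where $\mu=2-2\sin(t/2)$. This value is $t/2+O(t^2)$. Hence both functions in the statement are at least a positive multiple of $t^2$. □

It is natural to hope that convexity extends from monotone problems to those with some $P$-property. The next result excludes this.

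**Proposition 3.3** *Let $\mathcal M$ be a set of $n\times n$ matrices that contains the symmetric positive definite ones and is closed under multiplication by positive scalars. The following are equivalent.*

(a) *There is a complementarity function $\Psi$ such that $\zeta\mapsto\Psi(M\zeta+q,\zeta)$ is convex for all $M\in\mathcal M$ and all $q$.*

(b) *Every $M\in\mathcal M$ is positive semidefinite.*

*Proof* If (b) holds, take $\Psi=r$. Conversely, let $\Psi$ be as in (a). It is convexifying by Lemma 2.1. Suppose that $u=Mv$ and $\langle u,v\rangle<0$ for some $M\in\mathcal M$. Then $\Psi$ is convex on all lines with direction $(tu,v)$, $t>0$.

If $n=1$, such a line joins the points $(a,0)$ and $(0,a)$ of $\mathcal C$, where $0\ne a\in\mathcal K$. Their midpoint is not in $\mathcal C$, a contradiction.

Let $n\ge2$. Choose $a\in\operatorname{int}\mathcal K$, not parallel to $u$ and so large that $a\pm u\in\mathcal K$. Choose $b$ with

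$$\langle a,b\rangle=-\langle u,v\rangle>0,\qquad \langle u,b\rangle=-\langle a,v\rangle.$$

Then $\langle a+u,b+v\rangle=\langle a-u,b-v\rangle=0$. By Lemma 2.2, the values of $\Psi$ at $(ta+tu,b+v)$ and $(ta-tu,b-v)$ are bounded for $t>0$. By convexity in the direction $(tu,v)$, so is $\Psi(ta,b)$.

Now choose $y\in\mathcal K^*$ with $\langle a,y\rangle=\frac12\langle a,b\rangle$. Then $\langle a,2y-b\rangle=0$, so $\Psi(ta,2y-b)$ is bounded by Lemma 2.2. Convexity in the second argument shows that $\Psi(ta,y)$ is bounded for $t>0$. This function of $t$ is convex, nonnegative and zero at $t=0$, so it vanishes for all $t\geq0$. Hence $(a,y)\in\mathcal C$, which contradicts $\langle a,y\rangle>0$. □

For example, on $\mathbb R^n_+$ with $n\ge2$, no complementarity function gives convex merit functions for all $P_*(\kappa)$ matrices, however small $\kappa>0$ is.

## 4 The greatest convexifying functions

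The function $r$ is convexifying, so Proposition 3.1(a) is sharp. The bound (6) is less obvious. On rays in the interior of $\mathcal K\times\mathcal K^*$ it is cubic, whereas $Q_+^2+d^2$ is quartic. In this section we show that the cubic bound is attained.

Fix $e\in\operatorname{int}\mathcal K$ and $e^*\in\operatorname{int}\mathcal K^*$. For $\mathcal K^n$, both can be $(1,0,\dots,0)$. Define

$$\ell:=\langle e^*,x\rangle+\langle e,y\rangle,\qquad \sigma:=\sqrt{Q_+^2+d^4},\qquad N:=\sqrt{\ell^2+\sigma},\qquad \tau:=N-\ell,$$

and

$$\Psi_*(x,y):=\tau^2(2\tau+3\ell)+d^2+d^3. \tag{9}$$

Let $f_*$ be the induced merit function. The first term of (9) imitates the convex quotient $\sigma^2/\ell$, but it remains finite and differentiable where $\ell\le0$.

**Proposition 4.1** *Let $\Psi_*$ be given by (9).*

(a) *The ratio of $\Psi_*$ to $d^2+d^3+Q_+^2/\|z\|$ lies between two positive constants outside $\mathcal C$, and $\Psi_*=0$ on $\mathcal C$.*

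(b) *$\Psi_*$ is convexifying.*

(c) *$\Psi_*\in LC^1$ and $L(R)=O(1+R)$. For $z\neq0$,*

$$\nabla_x\Psi_*=\alpha y+\beta x_--3\tau^2e^*,\qquad \nabla_y\Psi_*=\alpha x+\beta y_--3\tau^2e, \tag{10}$$

*where $\alpha=3Q_+/(N+\ell)$ and $\beta=6d^2/(N+\ell)+2+3d$.*

(d) *$\langle\nabla_x\Psi_*(z),\nabla_y\Psi_*(z)\rangle>0$ for all $z\notin\mathcal C$.*

(e) *Let $\zeta$ be a stationary point of $f_*$, and suppose that $\nabla F(\zeta)u+\nabla G(\zeta)v=0$ implies $\langle u,v\rangle\le0$. Then $\zeta$ solves (1).*

*Proof* Put $g:=\tau^2(2\tau+3\ell)$. We first note that $N+\ell>0$ for $z\ne0$. This is clear if $\sigma>0$. If $\sigma=0$, then $z\in\mathcal K\times\mathcal K^*$, and so $\ell>0$. We also have $\sigma=\tau(N+\ell)$.

(a) For $z\ne0$,

$$g=\sigma^2\,\frac{2N+\ell}{(N+\ell)^2}. \tag{11}$$

The quotient is positive, continuous and positively homogeneous of degree $-1$ in $z$. Hence $g$ lies between two positive multiples of $(Q_+^2+d^4)/\|z\|$. Since $d\le\|z\|$, (a) follows. In particular, $\Psi_*$ is a complementarity function.

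(b) The derivative of $t\mapsto3t\sigma-3t^2\ell-t^3$ is $3(\tau-t)(t+N+\ell)$. The maximum over $t\ge0$ is therefore attained at $t=\tau$, and substitution gives

$$g=\max_{t\ge0}\ \{3t\sigma-3t^2\ell-t^3\}. \tag{12}$$

On a line with direction $h$ such that $Q(h)\ge0$, the functions $Q_+$ and $d^2$ are convex and nonnegative. Hence $\sigma$ is convex there. Since $\ell$ is linear, (12) shows that $g$ is convex on this line. The terms $d^2$ and $d^3$ are convex everywhere.

(c) Regard $g=2N^3-3\ell\sigma-2\ell^3$ as a function of three independent real variables $(Q,b,\ell)$, where $\sigma=(Q_+^2+b^2)^{1/2}$. On the open set where $N+\ell>0$, its gradient is

$$3\Big(\frac{Q_+}{N+\ell},\ \frac{b}{N+\ell},\ -\tau^2\Big). \tag{13}$$

Where $\sigma>0$, this follows from $\partial g/\partial\sigma=3\tau$ and $\partial g/\partial\ell=-3\tau^2$. Where $\sigma=0$, the gradient is zero by (11), in agreement with (13). The map (13) is locally Lipschitz, because $\sigma$ is Lipschitz and $N>0$.

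Substituting $b=d^2$ gives (10) and shows that $\nabla g$ is locally Lipschitz for $z\ne0$. Since $g$ is positively homogeneous of degree three, it is differentiable at $0$ with $\nabla g(0)=0$. Its gradient is positively homogeneous of degree two, so the local Lipschitz constant of $\nabla g$ at $z$ is $O(\|z\|)$. Finally, the gradient $(2+3d)z_-$ of $d^2+d^3$ has Lipschitz constant at most $2+6R$ on $B_R$.

(d) Put $A:=3\tau^2e^*-\beta x_-$ and $B:=3\tau^2e-\beta y_-$. By (5),

$$\langle A,B\rangle\ge9\tau^4\langle e,e^*\rangle,\qquad \langle x,A\rangle+\langle y,B\rangle=3\tau^2\ell-\beta d^2.$$

Therefore

$$\langle\nabla_x\Psi_*,\nabla_y\Psi_*\rangle=\alpha\,(\alpha Q+\beta d^2-3\tau^2\ell)+\langle A,B\rangle.$$

Now $\alpha Q+\beta d^2\ge3\sigma^2/(N+\ell)=3\tau^2(N+\ell)$, so the first term is nonnegative. If $z\notin\mathcal C$, then $\tau>0$, so the second term is positive.

(e) Stationarity means $\nabla F(\zeta)\nabla_x\Psi_*+\nabla G(\zeta)\nabla_y\Psi_*=0$. The hypothesis and (d) force $(F(\zeta),G(\zeta))\in\mathcal C$. □

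The hypothesis in (e) is the column monotonicity condition of Chen and Tseng (2005). It holds when $\nabla G(\zeta)^{-1}\nabla F(\zeta)$ is positive semidefinite. Chen (2006) obtains this conclusion under semidefiniteness by using $\psi_2$, which by Proposition 3.2 destroys convexity. The function $\Psi_*$ has both properties, on every proper cone.

**Proposition 4.2** *Let $\Psi$ be any convexifying function for the proper cone $\mathcal K$.*

(a) *For each $R$ there is $C$ such that $\Psi\le Cr$ on $B_R$.*

(b) *If $\Psi\in LC^1$, then for each $R$ there is $C$ such that $\Psi\le C\Psi_*$ on $B_R$.*

(c) *If $\Psi\in LC^1$ and $L(R)=O(1+R)$, the slowest possible growth, then there is $C$ such that $\Psi\le C\Psi_*$ on all of $\mathbb R^{2n}$.*

*Proof* Part (a) follows from Lemma 2.1 and Proposition 3.1(a). Parts (b) and (c) follow from Proposition 3.1(b)–(d) and Proposition 4.1(a). □

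## 5 Error bound and bounded level sets

We now determine the best exponent in an error bound given by a convexifying function. Let $\mathcal K$ be symmetric, let $\zeta^*$ solve (1), and put $z^*=(x^*,y^*):=(F(\zeta^*),G(\zeta^*))$. Define

$$\gamma:=\begin{cases}2&\text{if, in every irreducible factor of }\mathcal K,\text{ the component of }x^*\text{ or of }y^*\text{ is interior},\\ 3&\text{if }x^*=y^*=0,\\ 4&\text{otherwise.}\end{cases}$$

**Proposition 5.1** *Let $\mathcal K$ be a symmetric cone. Let $F,G$ be jointly strongly monotone with locally Lipschitz Jacobians, and let $\zeta^*$ solve (1).*

(a) *For each bounded set there is $c>0$ such that $f_*(\zeta)\ge c\|\zeta-\zeta^*\|^\gamma$ on that set.*

(b) *There is a unit vector $h$ such that, for every convexifying $\Psi\in LC^1$,*

$$f(\zeta^*+th)=O(t^\gamma)\qquad(t\downarrow0).$$

*If $\gamma>2$, then also $f(\zeta^*+th)=O(t^2)$ for every convexifying $\Psi$, differentiable or not.*

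*Proof* (a) Write $z=(F(\zeta),G(\zeta))$ and $\Delta=\|\zeta-\zeta^*\|$. On the bounded set, $\|z-z^*\|=O(\Delta)$, and $r(z)^2=O(f_*(\zeta))$ by Proposition 4.1(a). As in Chen (2006, Proposition 4.1),

$$\rho\Delta^2\le Q(z-z^*)=Q(z)-[z,z^*]\le Q_+(z)+\|z^*\|\,d(z). \tag{14}$$

*Case 1: $\gamma=4$.* The claim follows by squaring (14).

*Case 2: $\gamma=3$.* Here $Q(z)\ge\rho\Delta^2$ and $\|z\|=O(\Delta)$. Hence $Q_+(z)^2/\|z\|$ is at least a positive multiple of $\Delta^3$.

*Case 3: $\gamma=2$.* Let $I$ index the factors in which $x_i^*$ is interior, and let $J$ index the others. Then $y_i^*=0$ for $i\in I$. For $j\in J$, $y_j^*$ is interior and $x_j^*=0$. Put

$$m:=\sum_{i\in I}\|y_i\|+\sum_{j\in J}\|x_j\|.$$

An interior point $a$ of a self-dual cone satisfies $\langle a,v\rangle\ge c_0\|v\|$ on that cone, for some $c_0>0$. Applying this to the projections of $y_i$ and $x_j$ gives $c_0m\le[z,z^*]+O(d(z))$. By (14), $[z,z^*]\le Q(z)$, so $m=O(r(z))$. Finally,

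$$\rho\Delta^2\le Q(z-z^*)\le\|z-z^*\|\,m.$$

Hence $\Delta=O(r(z))$, which proves the claim.

(b) If $\gamma=2$, any $h$ will do. Let $\gamma>2$, and put $U:=\nabla F(\zeta^*)^{\rm T}$ and $W:=\nabla G(\zeta^*)^{\rm T}$. Then $\langle Uh,Wh\rangle\ge\rho\|h\|^2$ for all $h$. In particular, $U$ is invertible and $WU^{-1}$ is positive definite. Use the notation of Property 2.1, and let $X$ and $Y$ be the ranges of $L_{x^*}$ and $L_{y^*}$. We claim that some $h\ne0$ satisfies

$$Uh\in X+\mathcal K_0,\qquad Wh\in Y+\mathcal K_0. \tag{15}$$

If $e_0=0$, then $V_{12}\ne\{0\}$ by Property 2.1(c). The conditions $Uh\in X$ and $Wh\in Y$ amount to $\dim V_{22}+\dim V_{11}<n$ homogeneous linear equations, so they have a nonzero solution.

If $e_0\ne0$, let $\mathcal D:=X+\mathcal K_0$. Its dual is

$$\mathcal D^*=(V_{22}\oplus V_{02})+\mathcal K_0\subset Y+\mathcal K_0.$$

Lemma 2.3 gives $u\in\mathcal D$ with $WU^{-1}u-e_0\in\mathcal D^*$. Then $h:=U^{-1}u$ satisfies (15), and $h\ne0$ because $-e_0\notin\mathcal D^*$. This proves the claim, and we normalize $h$.

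Write $Uh=2k\circ x^*+u_0$ with $u_0\in\mathcal K_0$. By Property 2.1(a), for $t\ge0$,

$$x^*+tUh+t^2P(k)x^*=P(e+tk)x^*+tu_0\in\mathcal K,$$

where $e$ is the unit of the algebra. The same argument applies to $y^*+tWh$. Let $z(t)$ be the value of $(F,G)$ at $\zeta^*+th$. Since $z(t)=z^*+t(Uh,Wh)+O(t^2)$, we obtain $d(z(t))=O(t^2)$. Moreover, (15) gives $\langle Uh,y^*\rangle=\langle x^*,Wh\rangle=0$, so $|Q(z(t))|=O(t^2)$.

Proposition 3.1(a) now yields $\Psi(z(t))=O(t^2)$ for every convexifying $\Psi$. Let $\Psi\in LC^1$. If $\gamma=4$, then $z^*\ne0$, and (6) gives $\Psi(z(t))=O(t^4)$. If $\gamma=3$, then $\|z(t)\|=O(t)$. Since $Q_+^2/\|z\|\le\|z\|^3$, (6) gives $\Psi(z(t))=O(t^3)$. □

The proof of (a) also applies to the Luo–Tseng function $\frac12(Q_+^2+d^2)$ when $\gamma=2$ or $\gamma=4$, so that function has the best possible order in those cases. When $\gamma=3$, it is $O(t^4)$ along $h$, and $\Psi_*$ is strictly better.

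Part (b) has a consequence for descent methods. Let $\gamma=4$, let $\Psi\in LC^1$ be convexifying, and suppose that the iterates satisfy

$$f(\zeta^k)-f(\zeta^{k+1})\ge\mu\|\zeta^{k+1}-\zeta^k\|^2$$

for a fixed $\mu>0$. If $\zeta^0=\zeta^*+th$, then

$$\|\zeta^k-\zeta^0\|^2\le kf(\zeta^0)/\mu=O(kt^4).$$

Halving the initial error therefore takes at least a constant multiple of $t^{-2}$ iterations.

Finally, we show that two properties which Chen (2006, Propositions 3.3 and 4.3) derived from the formula for $\Psi_{\rm LT}$ follow from the convexifying property alone, even for nonlinear problems.

**Proposition 5.2** *Let $\Psi$ be any convexifying function for the proper cone $\mathcal K$.*

(a) *Suppose that $\Psi$ is differentiable. If $\nabla f(\zeta)=0$ and $\nabla G(\zeta)^{-1}\nabla F(\zeta)$ exists and is positive definite, then $\zeta$ solves (1).*

(b) *Suppose that $F,G$ are jointly monotone and that $\|F(\zeta)\|+\|G(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$. Suppose also that $\bar z=(\bar x,\bar y):=(F(\bar\zeta),G(\bar\zeta))$ is interior to $\mathcal K\times\mathcal K^*$ for some $\bar\zeta$. Then all level sets of $f$ are bounded.*

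*Proof* (a) Replace $F,G$ by their linearizations at $\zeta$. The new problem is affine and jointly strongly monotone, and it is solvable by Lemma 2.3. Its merit function is convex, has minimum zero, and has the same value and gradient at $\zeta$ as $f$. Hence $f(\zeta)=0$.

(b) Otherwise there are points $z^k=(F(\zeta^k),G(\zeta^k))$ such that $\Psi(z^k)$ is bounded, $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to h=(u,v)\ne0$. We claim that

$$w\in\mathcal C,\quad [w,h]<[\bar z,h]\quad\Longrightarrow\quad w+th\in\mathcal C\quad\forall t\ge0. \tag{16}$$

Indeed, $Q(z^k-\bar z)\ge0$, and so

$$Q(z^k-w)=Q(z^k-\bar z)+[z^k,\bar z-w]-Q(\bar z)\to+\infty.$$

Thus, for large $k$, $\Psi$ is convex on the segment from $w$ to $z^k$. With $\lambda_k=t/\|z^k\|$, we get $\Psi(w+\lambda_k(z^k-w))\le\lambda_k\Psi(z^k)\to0$. Continuity gives (16).

Suppose that $h\notin\mathcal K\times\mathcal K^*$. Then $[w,h]<0$ for some $w$ in $\mathcal K\times\{0\}$ or $\{0\}\times\mathcal K^*$, and (16) applies to a large multiple of $w$. Dividing by $t$ and letting $t\to\infty$ gives $h\in\mathcal C$, a contradiction.

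Hence $h\in\mathcal K\times\mathcal K^*$ and $[\bar z,h]>0$. Now (16) applies to $w=(\bar x/2,0)$ and gives $\langle\bar x/2+u,v\rangle=0$. Since $\bar x/2+u\in\operatorname{int}\mathcal K$, this forces $v=0$. In the same way, $w=(0,\bar y/2)$ gives $u=0$. This contradicts $h\neq0$. □

## 6 Final remarks

We have found the greatest convexifying function and the greatest convexifying $LC^1$ function, up to constants on bounded sets. For second-order cones, the results separate the two classes in (3). The inner product term is compatible with convexity and the Jordan product term is not. At a solution with $\gamma=4$, the fourth-order error bound of the first class cannot be improved by any convexifying $LC^1$ function.

It is essential that $\Psi$ is finite everywhere and is chosen independently of the data. For instance, Peng (1997) showed that the implicit Lagrangian of a strongly monotone affine NCP is convex when its parameter is chosen suitably for the given matrix. Our results also do not cover barrier functions, or merit functions that evaluate $F$ and $G$ at several points.

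Two topics remain for future study. One is the numerical behavior of $f_*$. The other is whether Proposition 3.3 remains true when convexity of $f$ is weakened to convexity of its level sets, since the last step of its proof does not apply in that setting.
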